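# Source Separation in Block Post-Nonlinear Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the recovery of $n$ independent sources from $n$ sensors when a linear mixture is followed by nonlinear crosstalk. The sensors are divided into known groups, and each group is distorted by an unknown $C^1$ diffeomorphism. Groups of one sensor give the post-nonlinear model, while a single group gives the general nonlinear model, which is not separable. We prove that two groups suffice, whatever their sizes, under the following conditions: $n\ge3$, no minor of the mixing matrix vanishes, each source density is continuous and positive on a dense open subset of the line, and no log-density is an exponential polynomial. The sources are then determined up to order, scale and translation. Sources supported on intervals are covered too, provided no log-density is an exponential polynomial on a subinterval. For an arbitrary invertible matrix, we give a rank condition that is necessary for separating all such sources, and sufficient outside an explicit sparse family. That exception disappears when every density is continuous, has full support and vanishes somewhere. Counterexamples show that neither $n\ge3$ nor the exclusion of exponential polynomials can be dropped.**

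***Index Terms*—Crosstalk, exponential polynomials, identifiability, nonlinear mixtures, source separation.**

## I. Introduction

Blind source separation seeks to recover independent signals $s_1,\dots,s_n$ from observations that depend on them in an unknown way. Independence is enough when the dependence is linear and at most one source is Gaussian [7], [9]. It is not enough when the dependence is an arbitrary invertible map [8], [11]. One would therefore like to know how much nonlinearity can be allowed.

Taleb and Jutten [17] considered post-nonlinear (PNL) mixtures, in which each output of a linear mixture passes through its own scalar distortion. Their separability lemma assumes that every source density vanishes somewhere. Bounded sources were later treated geometrically by Babaie-Zadeh *et al.* [3] and by Theis and Gruber [18], and differentiable densities by Achard and Jutten [1]. Zhang and Hyvärinen [20] exhibited nonseparable cases with two sources. There are also extensions to multidimensional sources [16] and to arrays with redundant sensors [13]. In all these works, the distortion acts on one channel at a time. Yang *et al.* [19] gave algorithms for distortions that couple the channels, but no separability theorem.

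The closest result allowing such coupling is that of Morioka and Hyvärinen [15]. They apply an arbitrary $C^2$ diffeomorphism to each group of latent variables, and recover these variables up to order and scalar nonlinearities. Their groups must interact through pairs of variables, with one common smooth asymmetric potential. Linear mixtures of independent sources do not have this form in general. Other approaches use several views of the entire source vector [10], or analytic mixing with a known source density that has kinks [14].

Here, we extend PNL separability to arbitrary $C^1$ crosstalk inside groups of sensors. The assumptions are explicit conditions on the mixing matrix and on the densities, which need be neither known nor differentiable. For example, take $n\ge3$ Laplace or logistic sources and a matrix with no zero minor. The sources remain separable if $n-1$ channels undergo an arbitrary joint diffeomorphism while the last channel undergoes an unknown distortion of its own.

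Section II recalls the linear and PNL results. Section III introduces the model and states the two separability theorems. Section IV presents the lemmas behind them, and Section V examines the assumptions. Proofs are collected in the Appendix.

## II. Linear and Post-Nonlinear Mixtures

### A. Results for Linear Mixtures

We use the following consequence of the Darmois–Skitovich theorem [7], [9]. Let $s$ have independent nondegenerate components, at most one of them Gaussian, and let $C$ be invertible. If $Cs$ has independent components, then $C=P\Lambda$, where $P$ is a permutation matrix and $\Lambda$ is diagonal.

### B. Post-Nonlinear Mixtures

In the PNL problem, the output of the separating system is $y=Bh(As)$, where $A$ and $B$ are invertible and $h(x)=(h_1(x_1),\dots,h_n(x_n))^T$. Lemma 1 of [17] asserts that independence of the $y_k$ forces the $h_i$ to be affine. It assumes that $h_i'\neq0$, that every source density has a zero, and that $A$ has at least two nonzero entries per row or per column.

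Two examples show that these assumptions need some care. Both use

$$A=\begin{bmatrix}1&1\\1&2\end{bmatrix}.\tag{1}$$

*Example 1:* Let $s_1$ be uniform on $[0,1]\cup[10,11]$, and $s_2$ uniform on $[0,1]$. Let $h_1=h_2$ be a smooth diffeomorphism of $\mathbb R$ equal to $t$ for $t\le3$ and to $t+1$ for $t\ge10$. With $B=A^{-1}$, the outputs are $s_1+\mathbf 1_{\{s_1\ge10\}}$ and $s_2$. They are independent, although $h$ is not affine. The lemma of [17] therefore fails for supports with gaps.

*Example 2:* Let both sources have density $te^{-t}$ on $(0,\infty)$, and take $h_1=h_2=\log$. A suitable $B$ gives

$$y_1=\log(s_1+s_2),\qquad y_2=\log\Big(1+\frac{s_2}{s_1+s_2}\Big).$$

These are independent, by the classical property of gamma variables [12].

### C. Conclusion

In view of these examples, we take each support to be an interval, and we distinguish a zero inside that interval from an endpoint.

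## III. Block Post-Nonlinear Mixtures

### A. The Model

The sources are independent. Throughout, each $s_j$ has a density $p_j$ that vanishes outside an open interval $I_j$, and is continuous and positive on a dense open subset of $I_j$.

Let $A$ be an invertible $n\times n$ matrix. The vector $x=As$ takes its values in the convex open set $\Omega=A(I_1\times\dots\times I_n)$. For a set $S$ of channels, $x_S$ denotes the corresponding subvector and $\Omega_S$ the projection of $\Omega$.

The channels are partitioned into groups. For each group $G$, we observe

$$e_G=f_G(x_G),\tag{2}$$

where $f_G$ is an unknown $C^1$ diffeomorphism of $\Omega_G$ onto an open subset of $\mathbb R^{|G|}$. The separating system applies a $C^1$ diffeomorphism $g_G$ to each $e_G$, followed by an invertible matrix $B$. Its output is

$$y=Bh(x),\qquad h(x)=(h_G(x_G))_G,\qquad h_G=g_G\circ f_G.\tag{3}$$

We call the mixture *separable* if, for every such system, mutual independence of the outputs implies that $h$ is affine on $\Omega$ and

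$$y=P\Lambda s+y_0\tag{4}$$

for a constant vector $y_0$.

### B. Source Distributions

An *exponential polynomial* is a real solution of a nontrivial homogeneous linear differential equation with constant coefficients. Equivalently, it is a real-valued finite linear combination of functions $t^ke^{\lambda t}$ with $\lambda\in\mathbb C$. Its translates span a finite-dimensional space.

A point is *regular* for a density if, near that point, the density agrees almost everywhere with a continuous positive function. A point of $I_j$ that is not regular for $p_j$ is *singular*. Examples are an interior jump and an interior zero of a continuous density.

A point of $I_j$ is a *mark* of $p_j$ if it has no neighborhood on which $p_j=e^E$ almost everywhere, with $E$ an exponential polynomial. Every singular point is a mark. We say that source $j$ is *marked* in either of two cases:

- every point of $I_j$ is a mark;
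- $I_1=\dots=I_n=\mathbb R$, and $p_j$ has at least one mark.

The first case includes the Student, logistic, log-normal, nonexponential gamma and nonuniform beta laws. Indeed, their log-densities are analytic on $I_j$ but do not extend to entire functions. In the second case, by analytic continuation, we only ask that $p_j$ not be of the form $e^E$ on the whole line. This admits the Laplace law. Gaussian and uniform sources are not marked.

### C. Separability

*Theorem 1:* Consider a mixture (2) with $n\ge3$ and at least two groups, the largest of which has $d$ channels. Assume the following.

- Every square submatrix of $A$ is invertible.
- At least $d+1$ sources are marked.
- At most one source is Gaussian.

Then the mixture is separable. ■

The condition on $A$ holds for almost every matrix, and nothing beyond invertibility is asked of $B$. Since $d\le n-1$, the theorem applies to every partition into two or more groups when all sources are marked. Smaller groups need fewer marked sources. With groups of two, such as the in-phase and quadrature channels of a receiver, three marked sources are enough for any $n$.

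To treat other matrices, let $W=A^{-1}$ have rows $w_j$, so that $s_j=w_jx$. Write $w_{j,S}$ for the restriction of $w_j$ to $S$. A row is *crossing* if it has nonzero entries in at least two groups. We call $A$ *coupled* if

$$\operatorname{span}\{w_{j,G}: w_j\text{ is crossing}\}=\mathbb R^{|G|}\quad\text{for every group }G.\tag{5}$$

When (5) holds, choose for each $G$ a basis among these vectors, and use it as the rows of a matrix $R_G$. Let $R$ be the block-diagonal matrix formed by the $R_G$. We call $WR^{-1}$ a *reduced matrix*.

Join a row and a column of a reduced matrix when their common entry is nonzero. By invertibility, each connected component of this graph has as many rows as columns. A component is *thin* if none of its rows has more than two nonzero entries.

*Theorem 2:* Let $A$ be coupled. The mixture is separable under either of the following conditions.

- **(a)** All sources are marked, and some reduced matrix has no thin component.
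- **(b)** Every $I_j$ equals $\mathbb R$, and every source density has a singular point. ■

For groups of one channel, (5) says that no entry of $A$ is the only nonzero entry of both its row and its column. Such an entry describes an isolated channel, whose distortion cannot be identified [17]. Case (b) thus contains the lemma of [17] for $C^1$ distortions and continuous densities of full support. It extends that statement to every partition, with (5) as the only condition on the matrix.

## IV. Derivation of the Separability Results

### A. The Independence Equation

Suppose that the outputs are independent. Let $b_k$ be the rows of $B$, and put $Y_k(x)=b_kh(x)$. Since $Bh$ is a diffeomorphism, the outputs have densities $q_k$, and

$$|\det W|\prod_jp_j(w_jx)=|\det(B\,Dh(x))|\prod_kq_k(Y_k(x))\tag{6}$$

almost everywhere on $\Omega$.

A product of densities agrees almost everywhere near a point with a continuous positive function if and only if each factor does. To see this, integrate out the other coordinates over a small box. Hence all $w_jx$ are regular for the $p_j$ exactly when all $Y_k(x)$ are regular for the $q_k$. We then call $x$ regular. Such points form a dense open subset of $\Omega$.

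Take continuous versions of $\phi_j=\log p_j$ and $\psi_k=\log q_k$ on their regular sets. At every regular $x$,

$$\sum_j\phi_j(w_jx)=\sum_k\psi_k(Y_k(x))+L(x),\tag{7}$$

where $L(x)=\sum_G\log|\det Dh_G(x_G)|+\text{const}$.

### B. Matching Sources with Outputs

The first lemma says that, near a mark, translates of a log-density cannot cancel.

*Lemma 1:* Let $K\ge1$ and $\beta\in\mathbb R^n$, and let each coordinate $s_l^*$ of $s^*$ be regular for $p_l$. Suppose that $s_j^*$ is a mark and $\beta_j\ne0$. For every small enough $\delta>0$, there are points $s^0$ arbitrarily close to $s^*$ having a neighborhood $U$ with the following property. If $s^1,\dots,s^K\in U$ and

$$t\longmapsto\sum_{\mu=1}^Kc_\mu\sum_{l=1}^n\phi_l(s_l^\mu+\beta_lt)\tag{8}$$

is constant on $(-\delta,\delta)$, then $\sum_{\mu:\,s_j^\mu=a}c_\mu=0$ for every real $a$. ■

We apply it to an alternating sum of (7) over the vertices of a small parallelepiped, chosen so that all the $\psi_k$ cancel. Such configurations are classical in the study of ridge functions [5].

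*Lemma 2:* Suppose that the outputs are independent. Let $S$ be a union of groups, and let $x\in\Omega$ be such that $w_jx$ is a mark of $p_j$. Then

$$w_{j,S}\,Dh_S(x_S)^{-1}\in\bigcup_{k=1}^n\mathbb R\,b_{k,S}\tag{9}$$

in each of the following cases.

1. The point $w_jx$ is singular.
2. There is an index $i\notin S$ with $w_{ji}\neq0$.
3. All groups are single channels, $S=\{1,\dots,n\}$, and there is an index $i$ with $w_{ji}\ne0$ and $h_i$ affine. ■

Case 1 follows the idea of [17] that hyperplanes on which the density vanishes must be preserved. Related arguments for jumps and kinks appear in [4] and [14]. Cases 2 and 3 also apply to analytic positive densities.

### C. Removing the Crosstalk

Fix any $x^\circ\in\Omega$. By moving a constant block-diagonal factor from $h$ into $B$, we may assume that

$$Dh(x^\circ)=I.\tag{10}$$

For an invertible block-diagonal $R$, the substitution

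$$(x,\ h,\ W,\ B)\longrightarrow(Rx,\ Rh(R^{-1}\,\cdot),\ WR^{-1},\ BR^{-1})\tag{11}$$

preserves $s$, $y$ and the normalization (10).

*Lemma 3:* Suppose that the outputs are independent and that (10) holds.

1. If $R$ is built as in Section III-C from crossing rows of marked sources, then $h$ is componentwise after (11).
2. Suppose that $h$ is componentwise and source $j$ is marked. If $w_j$ has at least three nonzero entries, then $h_i$ is affine whenever $w_{ji}\ne0$.
3. Under the same assumptions on $h$ and source $j$, suppose that $w_j$ has exactly two nonzero entries, in positions $i$ and $l$. If $h_i$ is affine, so is $h_l$. ■

## V. Necessity of the Assumptions

### A. The Mixing Matrix

*Proposition 1:* If $A$ is not coupled, there are marked sources with smooth positive densities on $\mathbb R$ whose mixture is not separable. ■

With a single group, no row is crossing, so at least two groups are needed. In Example 2, both sources are marked, and the matrix (1) is coupled and has no zero minor. Hence $n\ge3$ cannot be removed from Theorem 1, nor the condition on thin components from Theorem 2(a).

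### B. The Sources

*Proposition 2:* Let the density $p$ equal $e^E$ on an open interval $I$ and vanish elsewhere, where $E$ is an exponential polynomial. Let $\nu$ be the dimension of the span of the translates of $E$. Take $n\ge\nu+5$, the groups $\{1,\dots,n-1\}$ and $\{n\}$, and any $A$ with no zero minor. Then suitable nonzero multiples of independent variables with density $p$ give a mixture that is not separable. ■

Five uniform sources, for instance, can fail to be separable. Bounded support, on which [3] and [18] rely, is therefore not enough in the presence of crosstalk.

Theorem 1 and Proposition 2 together give an exact criterion for a density $p$ as in Section III-A with $I=\mathbb R$. Independent rescaled copies of $p$ are separable for all $n\ge3$, all nonzero scales, all matrices with no zero minor and all partitions into at least two groups **if and only if** $\log p$ is not almost everywhere an exponential polynomial.

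## VI. Conclusion

Separability does not require the distortion to act channel by channel. For three or more marked sources and a matrix with no zero minor, it is enough to know one division of the array into two parts with no nonlinear crosstalk between them. Any system (3) whose outputs have zero mutual information then restores the sources as in (4).

Several questions remain open. We have not classified thin components outside case (b), and we do not claim that $d+1$ in Theorem 1 is optimal. Mixtures with no marked source lie outside both theorems, although some are known to be separable when there is no crosstalk [3], [18]. Estimation from finitely many samples has not been considered.

## Appendix

In the proofs of the theorems, the outputs are assumed independent. It suffices to show that $h$ is affine, since (4) then follows from Section II-A.

### Proof of Theorem 1

By Jacobi's identity for complementary minors, $W$ has no zero minor. In particular, all its rows are crossing. Set aside one marked source $j$. For each group $G$, form $R_G$ from the rows of $|G|$ other marked sources. This matrix is invertible, being a square submatrix of $W$.

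By Lemma 3(1), $h$ is componentwise after (11). By Cramer's rule, each entry of $w_{j,G}R_G^{-1}$ is, up to sign, a ratio of two minors of $W$. Row $j$ of $WR^{-1}$ therefore has $n\ge3$ nonzero entries. Lemma 3(2) shows that every $h_i$ is affine. ■

### Proof of Theorem 2

In both cases, all sources are marked. By Lemma 3(1), we may assume that $W$ is reduced and that $h$ is componentwise. By (10), $h_i'>0$.

Consider a component that is not thin. By Lemma 3(2), $h_i$ is affine for every channel that appears in a row with three or more nonzero entries. Lemma 3(3) carries this property along the rows with two nonzero entries, and hence through the whole component. This proves (a).

For (b), it remains to treat thin components. Translate the sources so that $0$ is singular for each of them. Take $x^\circ=0$, and translate $h$ so that $h(0)=0$.

On the hyperplane $w_jx=0$, Lemma 2(1) places the continuous nonzero vector $w_jDh(x)^{-1}$ in the finite union of lines $\mathbb Rb_k$. The hyperplane is connected, so the line does not vary. At $x=0$, it is $\mathbb Rw_j$. Thus each $w_j$ is proportional to a row of $B$. After permuting and rescaling the outputs, we have $B=W$. Moreover, if $w_j$ has exactly two nonzero entries, in positions $i$ and $l$, then

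$$h_i'(x_i)=h_l'(x_l)\qquad\text{whenever }w_jx=0.\tag{12}$$

Fix a thin component. It has at least two channels, because the row used to define a coordinate in (11) is crossing. Regard its rows with two nonzero entries as edges between channels, and choose a spanning tree. This uses all rows of the component but one.

Rescale the channels by (11), and rescale each source together with its output, so that every tree row has the form $x_i-x_l$. By (12), all the $h_i$ of the component equal one function $\kappa$, with $\kappa(0)=0$ and $\kappa'(0)=1$. Up to scale, the remaining row is $x_i-\theta x_l$ with $i\ne l$. Here $\theta\ne1$, since otherwise all rows of the component would annihilate $(1,\dots,1)^T$.

*Case $\theta\notin\{0,-1\}$.* We use a scaling argument of the kind found in [3] and [18]. By (12), $\kappa'(\theta t)=\kappa'(t)$ for all $t$. Iterate with whichever of $\theta$ and $1/\theta$ has modulus less than one. Continuity gives $\kappa'(t)=\kappa'(0)=1$.

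*Case $\theta=0$.* Now $x_i$ is itself a source, say $s_a$. A neighbor of $i$ in the tree gives, up to sign, a second source $s_b$ with

$$y_a=\kappa(s_a),\qquad y_b=\kappa(s_a+s_b)-\kappa(s_a).$$

The output $y_b$ is independent of $s_a$. Hence the law of $\kappa(u+s_b)-\kappa(u)$ is the same for $p_a$-almost every $u$. By continuity and full support, it is the same for all $u$.

The distribution function of $s_b$ is continuous and strictly increasing. Comparing quantiles therefore gives $\kappa(u+t)-\kappa(u)=\kappa(t)$ for all $u$ and $t$. Thus $\kappa$ is linear.

*Case $\theta=-1$.* Number the channels on the tree path from $i$ to $l$ as $1,\dots,r$, where $r\ge2$. After relabeling and changes of sign,

$$s_a=x_a-x_{a+1}\quad(a<r),\qquad s_r=x_r+x_1.$$

The outputs $y_1,\dots,y_r$ are given by the same formulas, with $\kappa(x_a)$ in place of $x_a$. Solving for the channels gives

$$x_a=\tfrac12\Big(\sum_{b=a}^{r}s_b-\sum_{b=1}^{a-1}s_b\Big).$$

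The map $T:(s_1,\dots,s_r)\mapsto(y_1,\dots,y_r)$ is therefore a diffeomorphism onto its image. With $x_{r+1}=x_1$,

$$\det DT=\prod_{a=1}^r\kappa'(x_a),\qquad \partial_aT_a=\frac{\kappa'(x_a)+\kappa'(x_{a+1})}2>0.$$

Define, almost surely,

$$Z_a=\frac{q_a(T_a(s))\,\partial_aT_a(s)}{p_a(s_a)}.$$

Integrating first over $s_a$ and changing variables gives $\mathbb E Z_a\le1$. The change-of-variables formula for $T$ gives, almost surely,

$$\prod_{a=1}^rZ_a=\frac{\prod_a\partial_aT_a}{\det DT}=\prod_{a=1}^r\frac{\kappa'(x_a)+\kappa'(x_{a+1})}{2\sqrt{\kappa'(x_a)\kappa'(x_{a+1})}}\ge1.\tag{13}$$

By the inequality of arithmetic and geometric means,

$$1\le\mathbb E\Big[\Big(\prod_aZ_a\Big)^{1/r}\Big]\le\frac1r\sum_a\mathbb EZ_a\le1.$$

Equality thus holds almost surely in (13), so $\kappa'(x_1)=\kappa'(x_2)$ almost surely. The pair $(x_1,x_2)$ has support $\mathbb R^2$, and $\kappa'$ is continuous. Hence $\kappa'$ is constant. ■

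### Proof of Lemma 1

Choose $\rho>0$ so that each $\phi_l$ is continuous on $(s_l^*-\rho,s_l^*+\rho)$, and is an exponential polynomial there if $s_l^*$ is not a mark. Let $\delta\max_l|\beta_l|<\rho/2$, and put $J=(-\delta,\delta)$. For $|a-s_l^*|<\rho/2$, regard

$$\gamma_l(a):t\longmapsto\phi_l(a+\beta_lt)$$

as a distribution on $J$.

Call $l$ *active* if $\beta_l\ne0$ and $s_l^*$ is a mark. In particular, $j$ is active. For the other indices, all the $\gamma_l(a)$ lie in one finite-dimensional space $V_0$, which we take to contain the constants. For an active index, $a\mapsto\langle\gamma_l(a),\chi\rangle$ is smooth for every test function $\chi$, and

$$\gamma_l^{(r)}(a)=\beta_l^{-r}\,\partial_t^r\gamma_l(a).\tag{14}$$

*Claim.* Let $l$ be active, let $V$ be a finite-dimensional space of distributions on $J$, and let $N$ be a nonempty open interval inside $s_l^*+\beta_lJ$. For some $a\in N$, the distributions $\gamma_l(a),\dots,\gamma_l^{(K-1)}(a)$ are linearly independent modulo $V$.

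Suppose not. Let $r\ge0$ be the least integer for which $\gamma_l,\dots,\gamma_l^{(r)}$ are dependent modulo $V$ throughout $N$. At some $a_0\in N$, the derivatives of orders less than $r$ are independent modulo $V$. Pairing them with $r$ suitable test functions annihilated by $V$ gives an invertible matrix, which remains invertible near $a_0$. There we have

$$\gamma_l^{(r)}(a)=\sum_{i<r}\alpha_i(a)\,\gamma_l^{(i)}(a)\pmod V,\tag{15}$$

and the $\alpha_i$ are continuous by Cramer's rule. For $r=0$, the sum is empty.

Let $V'$ be spanned by $V$ and the $\gamma_l^{(i)}(a_0)$ with $i<r$. If $\chi$ is annihilated by $V'$, then $\langle\gamma_l(a),\chi\rangle$ solves the scalar equation (15) with zero initial data. It therefore vanishes near $a_0$, together with all its derivatives. As $V'$ is finite-dimensional, it follows that $\gamma_l^{(i)}(a_0)\in V'$ for every $i$.

By (14), $\gamma_l(a_0)$ then solves a nontrivial homogeneous linear differential equation with constant coefficients. Distributional solutions of such equations are exponential polynomials (compare [2]). So $\phi_l$ is an exponential polynomial on $a_0+\beta_lJ$. This open interval contains the mark $s_l^*$, a contradiction. The claim is proved.

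Apply the claim to the active indices in turn. Start with $V=V_0$, and each time add to $V$ the distributions just obtained. This gives numbers $s_l^0$, as close to $s_l^*$ as desired, such that the family

$$\{\gamma_l^{(r)}(s_l^0): l\text{ active},\ 0\le r<K\}\tag{16}$$

is independent modulo $V_0$. For the other indices, put $s_l^0=s_l^*$.

Choose test functions annihilated by $V_0$ whose pairings with (16) form an invertible matrix. For each active $l$, take $K$ distinct nodes $a_{l,0},\dots,a_{l,K-1}$. As the nodes tend to $s_l^0$, the divided difference $\gamma_l[a_{l,0},\dots,a_{l,r}]$ tends to $\gamma_l^{(r)}(s_l^0)/r!$ on each test function. For all sufficiently close nodes, these divided differences are therefore independent modulo $V_0$. So are the $\gamma_l(a_{l,r})$, which are related to them by an invertible triangular transformation.

Take $U$ correspondingly small, and collect the terms of (8) that have the same index $l$ and the same node. If (8) is constant, every collected coefficient with active $l$ vanishes. The case $l=j$ is the assertion. ■

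### Proof of Lemma 2

The set of $x\in\Omega$ satisfying (9) is relatively closed.

*Case 1.* Since $Dh$ is block diagonal, it suffices to take $S=\{1,\dots,n\}$. Let $c$ be singular for $p_j$, and put $H=\{x\in\Omega:w_jx=c\}$. Let $N_k$ be the closed set of points that are not regular for $q_k$.

No point of $H$ is regular, so the $n$ relatively closed sets $H\cap Y_k^{-1}(N_k)$ cover $H$. The union of their relative interiors is thus dense in $H$. Also, $N_k\cap Y_k(\Omega)$ contains no nondegenerate interval, because regular points are dense in $\Omega$.

On a small ball of $H$ contained in $Y_k^{-1}(N_k)$, the continuous function $Y_k$ must therefore be constant. There, its nonzero gradient $b_kDh(x)$ is proportional to $w_j$. This gives (9) on a dense subset of $H$, and hence on $H$.

*Cases 2 and 3.* By Case 1, we may assume that $w_jx$ is regular. By closedness, we may move the other source coordinates slightly and assume that $x$ is regular. Let $\xi$ be the $i$th coordinate vector. Apply Lemma 1 with $s^*=Wx$, $\beta=W\xi$ and $K=2^n$. Again by closedness, it suffices to prove (9) at $x^0=As^0$.

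Suppose that it fails, and put $v=w_{j,S}Dh_S(x_S^0)^{-1}$. For each $k$, there is a vector $\zeta_k$ with

$$b_{k,S}\,\zeta_k=0,\qquad v\,\zeta_k=1.$$

For small $\eta>0$ and $\epsilon\in\{0,1\}^n$, define $x^\epsilon$ near $x^0$ by

$$h_S(x_S^\epsilon)=h_S(x_S^0)+\eta\sum_k\epsilon_k\zeta_k,\qquad x_{S^c}^\epsilon=x_{S^c}^0.$$

The points $Wx^\epsilon$ lie in $U$, and the points $x^\epsilon+t\xi$ are regular for $|t|<\delta$. Neither of the increments

$$h(x^\epsilon+t\xi)-h(x^\epsilon),\qquad L(x^\epsilon+t\xi)-L(x^\epsilon)$$

depends on $\epsilon$. In Case 2, this is because $t$ and $\epsilon$ act on different groups. In Case 3, it is because $h_i$ is affine.

Evaluate (7) at $x^\epsilon+t\xi$, multiply by $(-1)^{|\epsilon|}$, where $|\epsilon|=\sum_k\epsilon_k$, and sum over $\epsilon$. The terms containing $\psi_k$ cancel in pairs, since $Y_k(x^\epsilon+t\xi)$ does not depend on $\epsilon_k$. The sum of the terms containing $L$ does not depend on $t$. Hence

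$$\sum_\epsilon(-1)^{|\epsilon|}\sum_l\phi_l(w_lx^\epsilon+\beta_lt)$$

is constant on $(-\delta,\delta)$.

However, $w_jx^\epsilon=w_jx^0+\eta|\epsilon|+o(\eta)$. For small $\eta$, the value $w_jx^0$ is attained only at $\epsilon=0$, whose coefficient is $1$. This contradicts Lemma 1. ■

### Proof of Lemma 3

Let source $j$ be marked, and let $S$ be a union of groups such that both $w_{j,S}$ and $w_{j,S^c}$ are nonzero. Then

$$\text{each }u\in\Omega_S\text{ equals }x_S\text{ for some }x\in\Omega\text{ with }w_jx\text{ a mark.}\tag{17}$$

This is clear if every point of $I_j$ is a mark. Otherwise $\Omega=\mathbb R^n$, and we adjust a coordinate outside $S$.

By Lemma 2(2), the continuous nonzero vector $w_{j,S}Dh_S(u)^{-1}$ stays in a finite union of lines. Since $\Omega_S$ is connected, it stays in one line, which is $\mathbb Rw_{j,S}$ by (10). Thus

$$w_{j,S}\text{ is a left eigenvector of }Dh_S(u)\text{ for all }u\in\Omega_S.\tag{18}$$

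*Part 1.* Apply (18) with $S=G$ to each row of $R_G$. It shows that $R_G\,Dh_G\,R_G^{-1}$ is diagonal. After (11), we thus have $\partial h_i/\partial x_l=0$ for $l\ne i$. The domain is convex, so $h_i$ depends only on $x_i$.

In Parts 2 and 3, $h$ is componentwise, so we may take the groups to be single channels.

*Part 2.* Let $i$ and $l$ be two positions where $w_j$ is nonzero. There is a third such position, so (18) applies to $S=\{i,l\}$. It gives $h_i'(x_i)=h_l'(x_l)$ throughout the open set $\Omega$. Hence $h_i'$ is locally constant on the interval $\Omega_{\{i\}}$, and $h_i$ is affine.

*Part 3.* By (10), $h_i'=1$. Whenever $w_jx$ is a mark, Lemma 2(3) places the pair $(w_{ji},\,w_{jl}/h_l'(x_l))$ in a fixed finite union of lines. Thus $h_l'(x_l)$ belongs to a fixed finite set. By (17) with $S=\{l\}$, this holds on all of $\Omega_{\{l\}}$. Being continuous, $h_l'$ is constant. ■

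### Proof of Proposition 1

We use conditional quantiles, as in Darmois's construction [8], [11]. Since (5) fails, some $\xi\ne0$ supported in one group $G$ is annihilated by every crossing row. Put $\beta=W\xi$ and $N=\{j:\beta_j\ne0\}$. For $j\in N$, the row $w_j$ is not crossing, so it is supported in $G$.

Let $\eta_1,\dots,\eta_n$ be independent with density $p(t)=2e^t(1+e^t)^{-3}$. Every point is a mark, since $\log p$ is analytic and $(\log p)'$ has complex poles. Take $s_j=\beta_j\eta_j$ for $j\in N$, and $s_j=\eta_j$ otherwise. Define

$$F(x)=\frac{\int_{-\infty}^0\prod_{j\in N}p(w_jx/\beta_j+t)\,dt}{\int_{-\infty}^{\infty}\prod_{j\in N}p(w_jx/\beta_j+t)\,dt}.$$

This is the conditional distribution function of the mixture along the line $x+\mathbb R\xi$. It depends only on $x_G$. It is smooth, because each derivative of $p$ is bounded by a multiple of $p$. Along each such line, it increases from $0$ to $1$ with positive derivative.

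Define $h(x)\in x+\mathbb R\xi$ by $F(h(x))=1-F(x)$. By the implicit function theorem, $h$ is a smooth involution, and it acts on the group $G$ alone. It preserves the conditional law on every line, and hence the law of $x$. So $y=Wh(x)$ has the law of $s$.

On the line $\mathbb R\xi$, the map $h$ is a decreasing involution that preserves the density proportional to $p^{|N|}$. This density has unequal tails and thus no center of symmetry. Hence $h$ is not affine. ■

### Proof of Proposition 2

We use a measure-preserving flow, a standard source of spurious solutions [6], [11]. Let $\beta$ be the last column of $W$, whose entries are all nonzero. Take $s_j=\beta_j\eta_j$, with the $\eta_j$ independent of density $p$. Writing $x=(u,v)\in\mathbb R^{n-1}\times\mathbb R$, we have $\eta_j=\alpha_ju+v$ for row vectors $\alpha_j$. The density of $x$ is proportional to

$$\exp\Big(\sum_jE(\alpha_ju+v)\Big)\,\mathbf 1_I\big(v+\min_j\alpha_ju\big)\,\mathbf 1_I\big(v+\max_j\alpha_ju\big).$$

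Expand the exponent, as a function of $v$, in a basis of the span of the translates of $E$. The density then depends on $u$ only through a map $\Theta(u)\in\mathbb R^{\nu+2}$, which consists of the $\nu$ coefficients, the minimum and the maximum.

On some nonempty open subset of $\Omega_{\{1,\dots,n-1\}}$, the map $\Theta$ is smooth and has constant rank. Since $n-1\ge\nu+4$, the rank theorem gives local coordinates $\omega_1,\dots,\omega_{n-1}$ in which $\Theta$ depends on neither $\omega_1$ nor $\omega_2$. Write $du=\varrho(\omega)\,d\omega$, and let $\chi\ne0$ be smooth with compact support in this chart. The vector field

$$\frac1\varrho\Big(\frac{\partial\chi}{\partial\omega_2}\frac{\partial}{\partial\omega_1}-\frac{\partial\chi}{\partial\omega_1}\frac{\partial}{\partial\omega_2}\Big)$$

is not identically zero, has compact support, annihilates $\Theta$, and is divergence-free for $du$.

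Let $\Phi$ be its flow at a small nonzero time. This diffeomorphism preserves $\Theta$ and Lebesgue measure. It is the identity outside a compact subset of the chart but not everywhere, so it is not affine on $\Omega_{\{1,\dots,n-1\}}$. The map $h(u,v)=(\Phi(u),v)$ preserves the law of $x$, and $y=Wh(x)$ has independent components. ■

## References

[1] S. Achard and C. Jutten, "Identifiability of post-nonlinear mixtures," *IEEE Signal Process. Lett.*, vol. 12, pp. 423–426, 2005.

[2] P. M. Anselone and J. Korevaar, "Translation invariant subspaces of finite dimension," *Proc. Amer. Math. Soc.*, vol. 15, pp. 747–752, 1964.

[3] M. Babaie-Zadeh, C. Jutten, and K. Nayebi, "A geometric approach for separating post non-linear mixtures," in *Proc. EUSIPCO*, 2002.

[4] V. Barin-Pacela, K. Ahuja, S. Lacoste-Julien, and P. Vincent, "On the identifiability of quantized factors," arXiv:2306.16334, 2023.

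[5] D. Braess and A. Pinkus, "Interpolation by ridge functions," *J. Approx. Theory*, vol. 73, pp. 218–236, 1993.

[6] S. Buchholz, M. Besserve, and B. Schölkopf, "Function classes for identifiable nonlinear independent component analysis," in *Proc. NeurIPS*, 2022.

[7] P. Comon, "Independent component analysis, a new concept?," *Signal Process.*, vol. 36, pp. 287–314, 1994.

[8] G. Darmois, "Analyse des liaisons de probabilité," in *Proc. Int. Stat. Conf. 1947*, vol. III A, 1951, p. 231.

[9] J. Eriksson and V. Koivunen, "Identifiability, separability, and uniqueness of linear ICA models," *IEEE Signal Process. Lett.*, vol. 11, pp. 601–604, 2004.

[10] L. Gresele, P. K. Rubenstein, A. Mehrjou, F. Locatello, and B. Schölkopf, "The incomplete Rosetta Stone problem: Identifiability results for multi-view nonlinear ICA," in *Proc. UAI*, 2019.

[11] A. Hyvärinen and P. Pajunen, "Nonlinear independent component analysis: Existence and uniqueness results," *Neural Networks*, vol. 12, pp. 429–439, 1999.

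[12] E. Lukacs, "A characterization of the gamma distribution," *Ann. Math. Statist.*, vol. 26, pp. 319–324, 1955.

[13] Q. Lyu and X. Fu, "Provable subspace identification under post-nonlinear mixtures," in *Proc. NeurIPS*, 2022.

[14] I. Manring and K. Huang, "Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources," arXiv:2609.21926, 2026.

[15] H. Morioka and A. Hyvärinen, "Causal representation learning made identifiable by grouping of observational variables," in *Proc. ICML*, 2024.

[16] Z. Szabó, B. Póczos, G. Szirtes, and A. Lőrincz, "Post nonlinear independent subspace analysis," in *Proc. ICANN*, 2007.

[17] A. Taleb and C. Jutten, "Source separation in post-nonlinear mixtures," *IEEE Trans. Signal Process.*, vol. 47, pp. 2807–2820, 1999.

[18] F. J. Theis and P. Gruber, "On model identifiability in analytic postnonlinear ICA," *Neurocomputing*, vol. 64, pp. 223–234, 2005.

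[19] H. H. Yang, S. Amari, and A. Cichocki, "Information-theoretic approach to blind separation of sources in non-linear mixture," *Signal Process.*, vol. 64, pp. 291–300, 1998.

[20] K. Zhang and A. Hyvärinen, "On the identifiability of the post-nonlinear causal model," in *Proc. UAI*, 2009.
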